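# Local variable selection with continuous covariates: nearly collinear matches are optimal, and conditioning on the design is not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local variable selection asks in which regions of a coordinate $z$ a covariate affects an outcome. Orthogonal cut bases protect such tests against a misspecified spline fit when the covariates are balanced along $z$. The protection is lost when their distribution changes with $z$. We determine, up to a factor $n^{o(1)}$, the smallest local effect that any test can then detect, in a varying coefficient model with continuous covariates, Hölder coefficients of exponent at most one, and an unknown design. The optimal test compares $m+1$ neighbouring observations whose covariates are almost affinely dependent. A smoothing property of the Radon transform makes its bias much smaller than the imbalance of these matches. The best $m$ grows like the square root of the number of covariates, so the minimax exponent changes form infinitely often. We also find the exponent for tests that hold their level given the design. It can be strictly worse, even when the design density is only known to be bounded above and below.

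*Keywords:* local null testing, varying coefficient model, minimax rate, matching, Radon transform

&nbsp;

Consider testing whether a salary gap associated with sex is present at a given age, after adjusting for other covariates. The effects of those covariates vary with age, and so does their distribution. No finite basis captures the effects exactly, and whatever it misses can be mistaken for a gap. One would like to know how small a true gap can be told apart from this error.

Rossell, Seung, Saez and Guindani (2024) showed that slight misspecification makes standard splines report false local effects. They proposed orthogonal cut bases as a remedy, and proved that the posterior consistently finds the zeroes of the best approximation within the basis. A true local null produces such a zero when the design is balanced along $z$. As we show in Section 1.2, it need not do so otherwise. Their results therefore leave open how well the local null itself can be tested from observational data.

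We answer this question for continuous adjustment covariates. Suppose that there are $p$ covariates, that $z\in[0,1]^d$, that the coefficients have Hölder exponent $s\le1$ with $s<d/2$, and that the design density is bounded above and below. On a fixed region, the smallest detectable effect is $n^{-r+o(1)}$, where

$$
r=\frac{a(\tau+1)}{\tau+2a},\qquad \tau=\min_{1\le m<p}\Big\{m+\frac{a(p-m)}{m}\Big\},\qquad a=\frac sd .
$$

Theorem 1 also covers shrinking regions, and densities of any smoothness in the covariates. Theorem 2 shows that a guarantee given the design, the usual standard in regression, replaces the minimum by its first term. Such a guarantee therefore costs a power of $n$ as soon as $ps>2d$.

Varying coefficient models are due to Hastie and Tibshirani (1993). Fan and Zhang (1999) showed that, with enough smoothness, one coefficient can be estimated at the same rate as if the others were known. Bayesian methods for local effects include Kang et al. (2018), Deshpande et al. (2020) and Huang et al. (2026).

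The closest minimax results concern a single treatment and a rough baseline. Gao and Han (2020) obtained the rate for heterogeneous effects by matching close pairs, which corresponds to $\tau=1$. Kennedy et al. (2024) allowed a smooth propensity score, and Hou and Li (2026) studied the role of design smoothness. For variance estimation under a rough design, Aronow and Lopatto (2026) identified the minimax exponent and Dobriban et al. (2026) developed a two-scale estimator. These problems have no further covariates with varying coefficients. To our knowledge, the exponents below and the role of nearly collinear matches are new.

Several ingredients are borrowed. Comparing observations within very small cells goes back at least to Robins et al. (2008). Correcting such comparisons by a fit at a coarser scale is the two-scale idea just mentioned. Radon smoothing is classical (Natterer, 1986). Our lower bound uses moment matching (Lepski et al., 1999), priors that couple the design with the regression function (Robins et al., 2009), and a tensor norm of the kind studied by Varopoulos (1967). The key new step is a sharp bound on that norm for the pseudo-inverse of a nearly singular matrix.

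Throughout, $\|f\|_{C^\nu}$ is the Hölder norm, with $\|1\|_{C^\nu}=1$ and $\|f\|_{C^0}=\sup|f|$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on quantities held fixed, and $A\asymp B$ if $A\lesssim B\lesssim A$. A region $R$ is a dyadic subcube of $[0,1]^d$, and $v$ is its volume.

## 1. Local variable selection with unbalanced covariates

### 1.1 Model and local tests

We observe $n$ independent copies of $(y,x,z)$, with $x=(x_1,\dots,x_p)$ and $p\ge2$. We test the effect of $t=x_1\in[-1,1]$. The other covariates $w=(x_2,\dots,x_p)$ lie in a cube $\mathcal W\subset\mathbb R^q$, $q=p-1$, scaled to have diameter one.

Let $\pi$ be a fixed non-degenerate law on $[-1,1]$, so that $t$ may be binary or continuous. Let $P_0$ be the product of $\pi$ and the uniform laws on $\mathcal W$ and $[0,1]^d$. We fix $s\in(0,1]$, $\nu\ge0$ and $C_0>1$, and assume the following.

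**(A1)** $E(y\mid x,z)=\beta_0(z)+\sum_{j=1}^p\beta_j(z)x_j$ and $\operatorname{var}(y\mid x,z)\le1$.

**(A2)** $\|\beta_j\|_{C^s}\le1$ for $j=0,\dots,p$.

**(A3)** The design point $X=(t,w,z)$ has a density $g\ge1/C_0$ with respect to $P_0$, and
$$\|g\|_\nu:=\sup_{t,z}\|g(t,\cdot,z)\|_{C^\nu}\le C_0 .$$

Assumption (A3) imposes no regularity on how the covariates depend on $z$. For $\nu=0$ it only bounds the density.

Fix $\alpha\in(0,1/2)$. The local null hypothesis is that $\beta_1=0$ on $R$. The *detection threshold* $\rho^*(n,R)$ is the infimum of the $\rho$ for which some test has level $\alpha$, and has power at least $1-\alpha$ whenever $|\beta_1|\ge\rho$ on $R$. Both requirements refer to all laws satisfying (A1)–(A3).

The *conditional threshold* $\rho^*_{\rm c}(n,R)$ is defined in the same way, except that the level must hold given $X_1,\dots,X_n$, for every value of these points. Power is still averaged over the design.

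### 1.2 Misspecification and cut bases

If $E(t\mid w,z)$ is known, as in a randomized experiment, misspecification is harmless. The sum of $\{t_i-E(t_i\mid w_i,z_i)\}y_i$ over $z_i\in R$ has mean zero under the local null, and detects effects of order $(nv)^{-1/2}$.

Without balance, no fixed choice of knots suffices. Let $z$ be uniform and $t$ binary, with $\operatorname{pr}(t=1\mid z)=e(z)$. Let $\mathsf P$ be the projection in $L^2(R)$ onto the baseline basis. Take $e$ to be a polynomial outside the span of that basis, and let $E(y\mid t,z)=e(z)$, so that $t$ has no effect anywhere.

In the population, the orthogonal cut basis for $R$ spans the function $\{t-\mathsf Pe(z)\}1_R(z)$. Its inner product with the true mean is $\int_R(e-\mathsf Pe)^2>0$. By Lemma 1 of Rossell et al. (2024), the limiting coefficient for $R$ is the regression of the true mean on this basis. That coefficient is therefore non-zero, and a method that selects it consistently reports a false effect.

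## 2. A framework for local null testing

### 2.1 Nearly collinear matches

Take $m+1$ observations, indexed $0,\dots,m$, with almost the same $z$. For $c\in[1,2]^m$ put

$$y(c)=\sum_{i=1}^mc_i(y_i-y_0),$$

and define $t(c)$ and $w(c)$ likewise. The contrast $y(c)$ removes the baseline. It also removes the other covariates if the imbalance $w(c)$ is zero.

Exact balance needs $m\ge p$, and so many close neighbours are rare. We instead use $m<p$ and accept an imbalance of order $\delta$. For $m=1$ this is ordinary matching. For $m=2$ it selects nearly collinear triples. We shall show that, averaged over the design, the resulting bias has order $\delta^{\gamma_m}$ rather than $\delta$, where

$$\gamma_m=m+(m+1)\nu .$$

The reason is that a bounded density cannot oscillate strongly at scale $\delta$ in many directions at once.

### 2.2 The test

Fix smooth, non-negative, non-zero functions $\zeta$ and $\chi_1$, supported in the interiors of $\mathcal W$ and $[1,2]$. Set $\chi(c)=\prod_{i=1}^m\chi_1(c_i)$.

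Let $K$ be a real Schwartz function on $\mathbb R^q$ whose Fourier transform is one for $|\xi|\le1$ and zero for $|\xi|\ge2$. In the single case $m=1$, $\nu=0$, let $K$ instead be the uniform density on the unit ball. Write $K_\delta=\delta^{-q}K(\cdot/\delta)$.

Cut $R$ into dyadic *coarse cells* of side $H$, where $C_1\le nH^d<2^dC_1$ for a large constant $C_1$. Cut these into dyadic *fine cells* of side $h\le H$, and put $\lambda=(h/H)^d$.

Call a coarse cell $Q$ *full* if it holds at least $m+p+2$ observations. Its first $m+1$ observations form the match. The next $p+1$ form a pilot, with design matrix $M_Q$ having rows $(1,t_i,w_i^T)$.

Let $I_Q=1$ if the match lies in one fine cell and $|\det M_Q|$ exceeds a small constant, and let $I_Q=0$ otherwise. When $I_Q=1$, let $\hat b$ be the coefficient of $w$ in the exact linear fit to the pilot. Define

$$
T_Q=I_Q\prod_{i=0}^m\zeta(w_i)\int\chi(c)\,K_\delta\{w(c)\}\,t(c)\,\{y(c)-\hat b^Tw(c)\}\,dc . \tag{1}
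$$

Let $T$ be the average of $T_Q/\lambda^m$ over the full cells. The test rejects if at least half of the coarse cells are full and $|T|$ exceeds a critical value. Section 6 gives this value and the choices of $m$, $h$ and $\delta$.

## 3. Theoretical results

### 3.1 The detection threshold

Put $a=s/d$, and define

$$
\tau=\min_{1\le m<p}\Big\{m+\frac{a(p-m)}{\gamma_m}\Big\},\qquad 
\rho_\tau(n,v)=\max\Big\{(nv)^{-1/2},\ (n^{\tau+1}v)^{-a/(\tau+2a)}\Big\}. \tag{2}
$$

In $\tau$, the term $m$ is the price of finding $m$ close neighbours in $z$. The other term is the price of making them nearly balanced in $w$.

We consider regions of volume $v\asymp n^{-\kappa}$ with $0\le\kappa\le d/(2s+d)$. This range runs from fixed regions down to the usual bandwidth for estimating an $s$-Hölder function. Then $\rho_\tau(n,v)\asymp n^{-r(\tau)}$, where

$$
r(\tau)=\min\Big\{\frac{1-\kappa}2,\ \frac{a(\tau+1-\kappa)}{\tau+2a}\Big\}.
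$$

**Theorem 1.** *Assume (A1)–(A3).*

*(i) For all $n$ and $R$, $\rho^*(n,R)\lesssim\rho_\tau(n,v)$. The test of Section 2.2 attains this bound.*

*(ii) Let $v\asymp n^{-\kappa}$ and $\varepsilon\in(0,1)$. Let $\theta_n$ satisfy $\|\theta_n\|_{C^s}\le1$ and $\sup|\theta_n|\le n^{-r(\tau)-\varepsilon}$, and vanish outside a cube of volume $O(v)$. Then every level $\alpha$ test of $\beta_1\equiv0$ has power at most $\alpha+o(1)$ at some law with $\beta_1=\theta_n$. This holds even if the errors are known to be standard normal.*

*Consequently, $\rho^*(n,R)=n^{-r(\tau)+o(1)}$.*

The last claim follows by taking for $\theta_n$ a plateau of height $n^{-r(\tau)-\varepsilon}$ over $R$. Its $C^s$ norm tends to zero, because $r(\tau)\ge\min\{(1-\kappa)/2,a\}\ge a\kappa$.

If $2a\ge1-\kappa$, imbalance costs nothing in rate. If $2a<1-\kappa$, then

$$r(\tau)=a+\frac{a(1-\kappa-2a)}{\tau+2a}<\frac{1-\kappa}2 .$$

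For $\nu=0$, matches of size $m+1$ minimize (2) exactly when

$$m(m-1)\le ps/d\le m(m+1).$$

Pairs thus give way to triples at $ps/d=2$, triples to quadruples at $ps/d=6$, and so on. Smoothness of the density delays these transitions but does not remove them: for every $\nu$, $\tau\sim2\{ap/(1+\nu)\}^{1/2}$ as $p\to\infty$.

### 3.2 Guarantees given the design

Regression theory commonly treats the design as fixed, as do Rossell et al. (2024) and the bias-aware intervals of Armstrong and Kolesár (2021). The next result gives the price of controlling false positives in that sense.

**Theorem 2.** *Assume (A1)–(A3), and let $\tau_0=1+a(p-1)$. Then $\rho^*_{\rm c}(n,R)\lesssim\rho_{\tau_0}(n,v)$. For $v\asymp n^{-\kappa}$,*
$$\rho^*_{\rm c}(n,R)=n^{-r(\tau_0)+o(1)} .$$
*Hence conditioning on the design loses a power of $n$ if and only if $2a<1-\kappa$ and either $\nu>0$ or $ps>2d$.*

The design is the same random one in both theorems. Only the form of the guarantee differs. The table gives the exponents for $a=1/4$, $\nu=0$ and a fixed region, where a randomized experiment would have exponent $1/2$.

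| $p$ | Best match size | $\tau$ | $\tau_0$ | $r(\tau)$ | $r(\tau_0)$ |
|---|---|---|---|---|---|
| 2 | 2 | 1.25 | 1.25 | 0.321 | 0.321 |
| 10 | 3 | 3 | 3.25 | 0.286 | 0.283 |
| 30 | 4 | 5.25 | 8.25 | 0.272 | 0.264 |
| 100 | 6 | 9.75 | 25.75 | 0.262 | 0.255 |

Brown (1990) and Robins and Ritov (1997) showed in other problems that averaging over an ancillary design can help. Their constructions use knowledge of its distribution. For $\nu=0$, Theorem 2 needs only upper and lower bounds on the density.

### 3.3 Selection at all resolutions

The test can be applied to all covariates and regions at once, at a logarithmic cost.

**Corollary 1.** *Suppose that (A1)–(A3) hold with each covariate in the role of $t$, and put $n'=n/\log n$. There are a constant $C$ and a rule for selecting pairs $(j,R)$ such that the following hold with probability at least $1-1/n$.*

*(i) No pair with $\beta_j=0$ on $R$ is selected.*

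*(ii) Every pair with $|\beta_j|\ge C\rho_\tau(n',v)$ on $R$ is selected.*

*(iii) If $\|\beta_j\|_{C^{s_1}}\le1$ for some $s_1\in[s,1]$, then every $z$ with $|\beta_j(z)|\ge C(n')^{-r_1}$ lies in a region selected for $j$, where*
$$\frac1{r_1}=\max\Big\{2+\frac d{s_1},\ \frac{2+d/s_1+\tau d/s}{\tau+1}\Big\}.$$

*No rule satisfying (i) achieves (iii) with a larger exponent.*

## 4. Discussion

Cutting remains the right protection for an unbalanced design, but the cuts must be refined with $n$. When the coefficients are rough, most of the resulting cells hold too few observations to fit the model. Theorem 1 shows that the optimal test relies on these underdetermined cells.

Additional categorical covariates do not change the exponents, provided that (A3) holds within each combination of their levels. For the upper bound, test within one combination. For the lower bound, make them independent of everything else. The restriction $s\le1$ loses nothing for $d\le2$, since $s=1$ already gives the rate $(nv)^{-1/2}$.

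The case $1<s<d/2$ remains open, as does the size of the factor $n^{o(1)}$. We have also taken $p$ fixed, the smoothness known, and the true mean linear in $x$ given $z$. The test was designed for a short proof, and its constants have not been optimized.

## Supplementary material

Sections 5–9 prove the results of Section 3.

## 5. Auxiliary results for Theorem 1(i)

Lemma 1 is the smoothing estimate. Lemma 2 applies it to the moments of (1). We write $\hat f(\xi)=\int e^{i\xi^Tw}f(w)\,dw$ and $c_0=-\sum_{i=1}^mc_i$, so that $w(c)=\sum_{i=0}^mc_iw_i$.

**Lemma 1.** *Let $f_0,\dots,f_m$ be supported in $\mathcal W$, with $C^\nu(\mathbb R^q)$ norms at most one. Let $\chi_0,\dots,\chi_m\in C_c^\infty(\mathbb R\setminus\{0\})$. Let $\Psi$ be a Schwartz function with $\hat\Psi$ supported in $\{1\le|\xi|\le4\}$, and put $\Psi_\delta=\delta^{-q}\Psi(\cdot/\delta)$. For $\delta\le1$,*

$$
\Big|\iint\Psi_\delta\{w(c)\}\prod_{i=0}^m\chi_i(c_i)f_i(w_i)\,dw_0\cdots dw_m\,dc\Big|\lesssim\delta^{\gamma_m-1}.
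$$

*Proof.* Define

$$G_i(\xi,u)=\int e^{-ibu}\chi_i(b)\hat f_i(b\xi)\,db=\int\hat\chi_i(\xi^Tw-u)f_i(w)\,dw .$$

Apply Fourier inversion to $\Psi_\delta$. For each $\xi$, the integral over $c$ is then the convolution of the $m+1$ functions $b\mapsto\chi_i(b)\hat f_i(b\xi)$, evaluated at zero. The quantity to be bounded is therefore at most a constant times

$$\int_{|\xi|\ge1/\delta}\int\prod_{i=0}^m|G_i(\xi,u)|\,du\,d\xi . \tag{3}$$

Let $\mathcal Rf_i(b)$ be the integral of $f_i$ over the hyperplane $\xi^Tw=|\xi|b$. This Radon transform has $C^\nu(\mathbb R)$ norm $O(1)$, uniformly in the direction of $\xi$. Moreover,

$$G_i(\xi,u)=\int\hat\chi_i(|\xi|b-u)\,\mathcal Rf_i(b)\,db .$$

All moments of $\hat\chi_i$ vanish, because $\chi_i$ vanishes near zero. Taylor expansion of $\mathcal Rf_i$ at $u/|\xi|$ gives $|G_i|\lesssim|\xi|^{-1-\nu}\le\delta^{1+\nu}$. For $\nu=0$ no expansion is needed.

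By Plancherel's theorem in $u$,

$$\int_{|\xi|\ge1/\delta}\int|G_i|^2\,du\,d\xi=2\pi\int|\chi_i(b)|^2\int_{|\xi|\ge1/\delta}|\hat f_i(b\xi)|^2\,d\xi\,db\lesssim\delta^{2\nu}.$$

The last step uses the standard bound $\int_{|\xi|\ge N}|\hat f|^2\lesssim N^{-2\nu}$ for compactly supported $C^\nu$ functions.

In (3), use the uniform bound for $i\ge2$ and the Cauchy–Schwarz inequality for $i=0,1$. This gives $\delta^{(m-1)(1+\nu)+2\nu}=\delta^{\gamma_m-1}$. ∎

**Lemma 2.** *Let $1\le m\le q$. Let $(t_i,w_i)$, $i=0,\dots,m$, be independent with a common density $\bar g$, relative to their law under $P_0$. Suppose that $\bar g\ge C_0^{-2}$ and $\|\bar g\|_\nu\le C_0^2$. Put $Z=\prod_i\zeta(w_i)$ and*

$$
S(\delta)=E\,Z\!\int\!\chi(c)K_\delta\{w(c)\}\,t(c)^2dc,\qquad B(\delta)=E\,Z\!\int\!\chi(c)K_\delta\{w(c)\}\,t(c)\,w(c)\,dc,
$$
$$U=\int\chi(c)\,|K_\delta\{w(c)\}|\,dc .$$

*There is $\delta_0\in(0,1]$, not depending on $\bar g$, such that for $\delta\le\delta_0$,*

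$$S(\delta)\gtrsim1,\qquad|B(\delta)|\lesssim\delta^{\gamma_m},\qquad EU\lesssim1,\qquad EU^2\lesssim\delta^{-(p-m)} .$$

*Proof.* **Moments of $U$.** Integrating over $w_1$ gives $EU\lesssim1$. Since $U\lesssim\delta^{-q}$, this also bounds $EU^2$ when $m=1$.

For $m\ge2$, the matrix $A$ with rows $(w_i-w_0)^T$ has a bounded density on a bounded set, and $w(c)=A^Tc$. Let $c,c'\in[1,2]^m$ form an angle $\vartheta$. After an orthogonal transformation of $\mathbb R^m$,

$$w(c)=|c|A_1,\qquad w(c')=|c'|(A_1\cos\vartheta+A_2\sin\vartheta),$$

where $A_1,A_2$ are the first two rows of the transformed matrix. Integrating over $A_2$ and then $A_1$ gives

$$E\big|K_\delta\{w(c)\}K_\delta\{w(c')\}\big|\lesssim\min(\delta^{-q},\vartheta^{-q}).$$

Hence $EU^2\lesssim\int_0^{\pi/2}\min(\delta^{-q},\vartheta^{-q})\,\vartheta^{m-2}d\vartheta\lesssim\delta^{m-1-q}=\delta^{-(p-m)}$.

**The limit of $S$.** For fixed $c$, consider the law of $w(c)$ weighted by $Zt(c)^2$. Its density is a finite sum of convolutions of at least two bounded, compactly supported functions. It is therefore continuous, and bounded uniformly in $c$. So $S(\delta)$ tends to a limit $S(0)$, the $\chi$-weighted integral of these densities at zero.

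When $\bar g\equiv1$, this limit is positive. Indeed, $Et(c)^2>0$, and $w(c)=0$ when all the $w_i$ equal a point where $\zeta>0$. Since $S(0)$ is monotone in $\bar g$, we get $S(0)\gtrsim1$ in general.

**The case $m=1$, $\nu=0$.** Here $K\ge0$, so $S(\delta)$ is itself monotone in $\bar g$. Thus $S(\delta)\gtrsim1$ for small $\delta$. Also $|w(c)|\le\delta$ on the support of the kernel, so $|B(\delta)|\lesssim\delta EU\lesssim\delta$.

**All other cases.** Here $\gamma_m>1$. Expand $t(c)$ and $t(c)^2$ into monomials and integrate out the $t_i$. Insert a cutoff in $c_0$ that equals one on $[-2m,-m]$. Each term then has the product form of Lemma 1, with $f_i(w)$ a constant multiple of $\zeta(w)\int t^j\bar g(t,w)\,\pi(dt)$ for some $j\le2$.

Taking $\Psi(u)=u_jK(u)$ gives $|B(\delta)|\lesssim\delta\cdot\delta^{\gamma_m-1}$. Taking $\Psi=K_{1/2}-K$ gives $|S(\delta/2)-S(\delta)|\lesssim\delta^{\gamma_m-1}$. Summing over dyadic scales yields $|S(\delta)-S(0)|\lesssim\delta^{\gamma_m-1}$, so $S(\delta)\gtrsim1$ for small $\delta$. ∎

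## 6. Proof of Theorem 1(i)

If $nv<2^dC_1$, the claim is trivial, because (A2) gives $\rho^*\le1$. Otherwise, let $m$ attain the minimum in (2), and take

$$\delta=\delta_0\lambda^{a/\gamma_m}.$$

Then $H^s\delta^{\gamma_m}\lesssim h^s$ and $\lambda^m\delta^{p-m}\asymp\lambda^\tau$.

For large $C_1$, each coarse cell is full with probability at least $1-\alpha/4$. By Markov's inequality, at least half of them are full with probability at least $1-\alpha/2$. Condition on the allocation of the observations to coarse cells, and suppose that this event holds. There are then of order $nv$ full cells, and their $T_Q$ are independent.

Within a full cell, the match and the pilot are independent. Since $\pi$ is non-degenerate, (A3) shows that the pilot passes its determinant condition with probability $p_Q\gtrsim1$. In that case, given the design, $\hat b$ has bounded second moment. Its mean is within $O(H^s)$ of $(\beta_2,\dots,\beta_p)(z)$ for every $z\in Q$.

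The match falls in a given fine cell $D\subset Q$ with probability $p_D\asymp\lambda^{m+1}$, and there are $1/\lambda$ such cells. Given this event, Lemma 2 applies, with quantities $S_D$ and $B_D$.

Replacing every $\beta_j(z_i)$ in the match by its value at the centre $z_D$ of $D$ changes the mean of $y(c)$ by $O(h^s)$. The baseline then cancels. Thus

$$
ET_Q=p_Q\sum_Dp_D\big\{\beta_1(z_D)S_D(\delta)+O(H^s|B_D(\delta)|)+O(h^s)\big\},\qquad ET_Q^2\lesssim\lambda^m\delta^{-(p-m)} .
$$

It follows that $\operatorname{var}T\lesssim(nv\lambda^\tau)^{-1}$. Under the null, $|ET|\lesssim h^s$. Under the alternative, $\beta_1$ has constant sign on $R$, so $|ET|\ge\rho/C-Ch^s$.

Let $\Delta=h^s+(nv\lambda^\tau)^{-1/2}$, and take the critical value $C_2\Delta$ with $C_2$ large. By Chebyshev's inequality the test has level $\alpha$. It has power at least $1-\alpha$ once $\rho$ is a large enough multiple of $\Delta$.

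Finally, $h^s\asymp(\lambda/n)^a$. The choice $\lambda\asymp\min\{1,(n^{1-2a}v)^{-1/(\tau+2a)}\}$ gives $\Delta\asymp\rho_\tau(n,v)$. ∎

## 7. Auxiliary results for Theorem 1(ii)

We imitate the effect of $t$ at the observed points by using the other coefficients. This is easy if those coefficients may depend on the design. They may not, but a prior can correlate them with the design density. The *cost* defined below measures how much dependence on the design can be produced in this way. Lemma 3 bounds the cost of solving a linear system, Lemma 4 builds the imitation, and Lemma 5 turns it into priors.

In this section $2a<1-\kappa$, so that $r=r(\tau)>a$, and $n$ is large. Put

$$
\rho=n^{-r-\varepsilon},\qquad\eta=\varepsilon/3,\qquad h_0=n^{-(1+\eta)/d},\qquad\bar\rho=\rho\,n^{2\eta}h_0^{-s}\le n^{a-r}<1 .
$$

Let $Q\subset\mathbb R^d$ be a cube of side $h_0$. Let $P_Q$ be $P_0$ with the law of $z$ replaced by the uniform law on $Q$. Let $\psi:\mathbb R^d\to[0,1]$ vanish outside $Q$ and have Lipschitz constant $O(1/h_0)$. Extend $\theta_n$ by zero outside $[0,1]^d$. The signal to be imitated is

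$$\mu(X)=\psi(z)\theta_n(z)t .$$

Let $\mathcal F$ be the set of functions $F(X)=f_0(z)+\sum_{j=2}^pf_j(z)x_j$ whose coefficients vanish outside $Q$ and have $C^s(\mathbb R^d)$ norm at most one. These functions satisfy $|F|\lesssim h_0^s$.

A function of design points $X_1,\dots,X_k$ has *cost at most $V$* if it equals

$$\int\prod_{i=1}^kg_i^\omega(X_i)\,\mathfrak m(d\omega),$$

where $\|g_i^\omega\|_\nu\le1$ and $\mathfrak m$ is a signed measure of total variation at most $V$. For a function $\Gamma(X_1,\dots,X_k;X)$ with an extra argument, the integrand has a further factor $F^\omega(X)$, with $F^\omega\in\mathcal F$.

Costs add under sums. They multiply, up to a constant, under products in which at most one factor has the extra argument.

Fix a smooth $\varphi\ge0$, supported in $[1/2,2]$, with $\sum_{i\ge0}\varphi(2^iu)=1$ for $0<u\le1$.

**Lemma 3.** *Let $1\le m\le q$, and let $A$ have rows $(w_j-w_0)^T$, $j=1,\dots,m$. Let $d_j$ be the distance from row $j$ to the span of the earlier rows, and let $A^+=A^T(AA^T)^{-1}$. For $\delta_1,\dots,\delta_m\in(0,1]$, put*

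$$\Phi=\prod_{j=1}^m\varphi(d_j/\delta_j),\qquad V_m=\prod_{j=1}^m\delta_j^{-\gamma_j}.$$

*Then $\Phi$ and every entry of $\Phi A^+$ have cost $O(V_m)$.*

*Proof.* For an $m\times q$ matrix $Y$ of full row rank, let $L(Y)$ be the lower triangular Cholesky factor of $YY^T$. The diagonal of $L(A)$ is $(d_1,\dots,d_m)$. With $L=L(Y)$ and a smooth, compactly supported probability density $\varphi_0$ on $\mathbb R$, set

$$\Omega(Y)=\prod_j\varphi(L_{jj})\prod_{i<j}\varphi_0(L_{ji})L_{ii}.$$

This function is supported on a compact set of matrices of full rank. Extended by zero, both $\Omega(Y)$ and $\Theta(Y)=\Omega(Y)Y^+$ are smooth and compactly supported.

Let $G$ range over the lower triangular matrices with diagonal $(\delta_1,\dots,\delta_m)$. Let $dG$ be Lebesgue measure on the entries below the diagonal. The matrix $L=L(G^{-1}A)$ satisfies $GL=L(A)$, so $L_{jj}=d_j/\delta_j$.

Given the earlier rows of $G$, the same equation makes $(L_{ji})_{i<j}$ an affine function of $(G_{ji})_{i<j}$, with absolute Jacobian $\delta_j^{1-j}\prod_{i<j}L_{ii}$. Integrate from the last row to the first, and use $A^+=(G^{-1}A)^+G^{-1}$. This gives

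$$
\Phi=\prod_j\delta_j^{1-j}\int\Omega(G^{-1}A)\,dG,\qquad
\Phi A^+=\prod_j\delta_j^{1-j}\int\Theta(G^{-1}A)\,G^{-1}dG. \tag{4}
$$

Where the integrands are non-zero, $G=L(A)L^{-1}$ is bounded. We may therefore restrict both integrals to a fixed bounded set.

On that set, apply Cramer's rule to the lower right block of $G$ that starts at row $i$. It shows that column $i$ of $G^{-1}$ has norm $O(N_i)$, where $N_i=\prod_{j\ge i}\delta_j^{-1}$.

Now write $\Omega$ and $\Theta$ as Fourier integrals over matrices $\Xi$. The exponential $\exp\{i\operatorname{tr}(\Xi^TG^{-1}A)\}$ is a product of plane waves in $w_0,\dots,w_m$. Its frequency is $O(|\Xi|N_i)$ in $w_i$ for $i\ge1$, and $O(|\Xi|N_1)$ in $w_0$. Its real and imaginary parts thus have cost at most a constant times

$$(1+|\Xi|)^{(m+1)\nu}N_1^\nu\prod_iN_i^\nu=(1+|\Xi|)^{(m+1)\nu}\prod_j\delta_j^{-(j+1)\nu}.$$

The Fourier transforms of $\Omega$ and $\Theta$ decay rapidly, and $\|G^{-1}\|\lesssim N_1$. In (4), the total power of $1/\delta_j$ is therefore at most $(j-1)+1+(j+1)\nu=\gamma_j$. ∎

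**Lemma 4.** *For each fixed $k\ge1$, there are a function $\Gamma_k$ of cost at most $n^{-\eta/2}$ and functions $u_i=u_i(X_1,\dots,X_k)\in[0,1]$ such that*

$$\Gamma_k(X_1,\dots,X_k;X_i)=(1-u_i)\mu(X_i),\qquad\int u_i\,dP_Q^k\lesssim(\log n)^q\,\bar\rho^{\,\tau/a}\qquad(i=1,\dots,k).$$

*Proof.* It suffices to build a function of cost $O\{n^{-\eta}(\log n)^q\}$ that has the required value at one point and vanishes at the others. We then add $k$ such functions. Relabel the chosen point as $X_0$ and the others as $X_1,\dots,X_{k-1}$.

**Step 1: ordering the neighbours.** Partition $Q$ into cubes of side $h_l=h_0\lceil n^\eta\rceil^{-l}$, for $l=0,\dots,l_*$. Here $l_*$ is a fixed integer with $(h_{l_*}/h_0)^s<\bar\rho$.

Call two points *$l$-close* if their cubes at level $l$ coincide or touch. Let $l_j$ be the largest $l$ at which $z_j$ is $l$-close to $z_0$. The vector $(l_j)$ is the *type* of the configuration. There are $O(1)$ types.

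Attach independent random signs $e_D$ to the cubes $D$ at level $l$, and let $D(z)$ be the cube containing $z$. The indicator of $l$-closeness is

$$E\Big\{e_{D(z_0)}\sum_{D\text{ equal to or touching }D(z_j)}e_D\Big\}.$$

It has cost $O(1)$, since $\|\cdot\|_\nu$ requires no smoothness in $z$. The indicator of a type is a fixed polynomial in such indicators, so it also has cost $O(1)$.

Given the type, relabel the neighbours so that $l_1\ge\dots\ge l_{k-1}$, and set $l_k=0$. Put $\sigma_j=(h_{l_j}/h_0)^s$, so that $\sigma_1\le\dots\le\sigma_k=1$.

**Step 2: a stopping rule.** Let $m_*=\min(q,k-1)$. Give each sequence $(\delta_1,\dots,\delta_{m_*})$ in $\{1,1/2,1/4,\dots\}$ the weight $\prod_j\varphi(d_j/\delta_j)$. The weights sum to one almost surely.

With $V_0=1$, say that a sequence *stops* at the first $m\in\{0,\dots,m_*\}$ for which

$$\bar\rho\,V_m\le\sigma_{m+1}. \tag{5}$$

Let $1-u_0$ be the total weight of the sequences that stop.

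Take a type and a prefix $(\delta_1,\dots,\delta_m)$ that stops at $m$. Since $V_m\ge1$, (5) forces $l:=l_{m+1}+1\le l_*$.

For each cube $D$ at level $l$, let $b_D:\mathbb R^d\to[0,1]$ equal one on $D$ and vanish beyond sup-distance $h_l/2$ from $D$, with Lipschitz constant $O(1/h_l)$. With $\mathbf 1$ the vector of ones, consider

$$
1\{\text{type}\}\;\theta_n(z_0)t_0\;\Phi\;\{1-(w-w_0)^TA^+\mathbf 1\}\;\psi(z)\,b_{D(z_0)}(z). \tag{6}
$$

For $m=0$, both $\Phi$ and the affine factor are read as one.

At $X=X_0$, (6) equals $1\{\text{type}\}\Phi\mu(X_0)$. At $X_1,\dots,X_m$ the affine factor vanishes. At the remaining points the bump vanishes. The sum of (6) over all types and stopped prefixes therefore has the required values.

**Step 3: the cost.** We have

$$\psi(z)b_{D(z_0)}(z)=E\Big\{e_{D(z_0)}\,\psi(z)\sum_De_Db_D(z)\Big\}.$$

The function $\psi\sum_De_Db_D$ has $C^s$ norm $O(h_l^{-s})=O\{n^\eta/(h_0^s\sigma_{m+1})\}$. By Lemma 3 and (5), the cost of (6) is at most a constant times

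$$\frac{\rho V_mn^\eta}{h_0^s\sigma_{m+1}}=n^{-\eta}\,\frac{\bar\rho V_m}{\sigma_{m+1}}\le n^{-\eta}.$$

A stopped prefix has $V_m\le1/\bar\rho$, so there are $O\{(\log n)^q\}$ terms.

**Step 4: sequences that do not stop.** For such a sequence, let $m\ge1$ be the first index with $\bar\rho V_m>1$. If there is none, then $\sigma_{m_*+1}<1$, so $m_*=q$ and there are at least $q+1$ neighbours. In that case set $m=q+1=p$.

In either case the failure of (5) gives $\sigma_j<\bar\rho V_{j-1}$ for $j\le m$. Hence

$$|z_j-z_0|_\infty\le2h_0(\bar\rho V_{j-1})^{1/s}\qquad(j\le m). \tag{7}$$

Group the sequences by their first $\min(m,q)$ entries. The weight of a group is at most the indicator that $d_j\le2\delta_j$ for all $j\le\min(m,q)$.

Fix one of the $O(1)$ orderings of the neighbours. Given $w_0,\dots,w_{j-1}$, the event $d_j\le2\delta_j$ confines $w_j$ to a neighbourhood of an affine space of dimension $j-1$. Its probability is $O(\delta_j^{p-j})$. The $z_j$ are independent of the $w_j$ under $P_Q^k$. Together with (7), a group contributes at most a constant times

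$$\prod_{j\le m}(\bar\rho V_{j-1})^{1/a}\prod_{j\le\min(m,q)}\delta_j^{\,p-j}. \tag{8}$$

Put $\lambda_j=\delta_j^{\gamma_j}$ for $j<m$, and $\lambda_m=\bar\rho V_{m-1}$. These numbers are at most one, their product is $\bar\rho$, and $\bar\rho V_{j-1}=\prod_{i=j}^m\lambda_i$.

If $m\le q$, then $\delta_m<\lambda_m^{1/\gamma_m}$, and the sum of (8) over $\delta_m$ is geometric. In both cases the bound becomes a constant times

$$\prod_{j=1}^m\lambda_j^{\,j/a+(p-j)/\gamma_j}\le\bar\rho^{\,\tau/a}. \tag{9}$$

The inequality follows from (2) and, for $j=p$, from $\tau\le p$. There are $O\{(\log n)^q\}$ choices of $(\delta_1,\dots,\delta_{m-1})$, which completes the proof. ∎

For a pair $(g,F)$, let $\mathcal P(g,F)$ be the following law. Design points form a Poisson process with intensity $\Lambda g\,dP_Q$, where $\Lambda=4nh_0^d=4n^{-\eta}$. Each point $X$ receives an independent outcome $y\sim N\{F(X),1\}$. We write $\mathsf H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ for the squared Hellinger distance.

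**Lemma 5.** *Fix $\epsilon_0\in(0,1/2)$. There are two priors on pairs $(g,F)$, with $\|g-1\|_\nu\le\epsilon_0$ and $F\in\epsilon_0\mathcal F$, that have the following property. The mixture of $\mathcal P(g,F)$ under the first and the mixture of $\mathcal P(g,F+\mu)$ under the second satisfy*

$$\mathsf H^2\lesssim\Lambda\rho^2(\log n)^q\,\bar\rho^{\,\tau/a}+n^{-3}.$$

*Proof.* Choose fixed integers $M$ and $J$ so large that $\Lambda^{M+1}$, $h_0^{s(J+1)}$ and $n^{-\eta(J+1)/2}$ are all $O(n^{-3})$.

**Step 1: a signed measure.** On a finite-dimensional space of polynomials, evaluations at points of any open set span all linear functionals. So for $1\le k\le M$ there is a finitely supported signed measure $\mathfrak e_k$ on vectors $(c_0,\dots,c_k)$, arbitrarily near $(1,0,\dots,0)$, that integrates each polynomial of degree at most $M$ to its coefficient of $c_1\cdots c_k$.

Likewise, there is a finitely supported signed measure $\mathfrak e$, arbitrarily near zero, with $\int c^j\,\mathfrak e(dc)=1\{j=1\}$ for $0\le j\le J$. None of these measures depends on $n$.

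Let $(\mathfrak m_k,g_i^\omega,F^\omega)$ represent the function $\Gamma_k$ of Lemma 4. Let $\mathfrak l$ be the sum, over $1\le k\le M$, of the images of $\mathfrak m_k\otimes\mathfrak e_k\otimes\mathfrak e/k!$ under

$$(\omega,c_0,\dots,c_k,c)\mapsto(g,F)=\Big(c_0+\sum_{i=1}^kc_ig_i^\omega,\ cF^\omega\Big).$$

Its total variation is $O(n^{-\eta/2})$. Write $\mathfrak l=\mathfrak l^+-\mathfrak l^-$, with both parts positive and of mass $O(n^{-\eta/2})$.

For a measure $\mathfrak n$ on pairs and a configuration $\mathbf X=(X_1,\dots,X_k)$, define a measure on $\mathbb R^k$ by

$$\mathfrak n_{\mathbf X}(E)=\int\prod_{i=1}^kg(X_i)\,1\{(F(X_i))_{i\le k}\in E\}\,\mathfrak n(dg,dF).$$

Let $k\le M$. By the choice of $\mathfrak e$, the moments of $\mathfrak l_{\mathbf X}$ of orders $0,2,3,\dots,J$ vanish.

For the first moment, note that $\prod_{i\le k}g(X_i)$ is homogeneous of degree $k$ in $(c_0,c_1,\dots)$. Only the $k$th summand of $\mathfrak l$ contributes, and it gives the average of $\Gamma_k$ over the orderings of $\mathbf X$. The first moment is therefore the vector

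$$\tilde\mu=\big((1-\bar u_i)\mu(X_i)\big)_{i\le k},$$

where the averages $\bar u_i\in[0,1]$ obey the same integral bound as the $u_i$.

**Step 2: positive measures.** Let $*$ denote convolution for the operation $(g,F)\cdot(g',F')=(gg',F+F')$. The map $\mathfrak n\mapsto\mathfrak n_{\mathbf X}$ takes it to ordinary convolution on $\mathbb R^k$. Set

$$\Pi^\pm=\sum_{j=0}^J(\mathfrak l^\pm)^{*j}/j! .$$

These positive measures have mass between one and two. They live on the pairs allowed in the statement, provided that the neighbourhoods in Step 1 are small enough.

Let $\phi$ be the standard normal density on $\mathbb R^k$, and let $\exp_*$ be the convolution exponential. The Laplace transform of $\exp_*(\mathfrak l_{\mathbf X})$ at $\xi$ is $\exp\{\xi^T\tilde\mu+O(|\xi|^{J+1})\}$ as $\xi\to0$. So this measure has the same moments up to order $J$ as the point mass at $\tilde\mu$.

Both measures have absolute moments of order $J+1$ that are $O(h_0^{s(J+1)})$, because $\mathfrak l_{\mathbf X}$ has bounded variation and lives within $O(h_0^s)$ of zero. Taylor expansion of the translates of $\phi$ in $L^1$ gives

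$$\|\exp_*(\mathfrak l_{\mathbf X})*\phi-\phi(\cdot-\tilde\mu)\|_1\lesssim n^{-3}.$$

Also $\exp_*(\mathfrak l^+_{\mathbf X})=\exp_*(\mathfrak l^-_{\mathbf X})*\exp_*(\mathfrak l_{\mathbf X})$. Truncating $\exp_*(\mathfrak l^\pm_{\mathbf X})$ at order $J$ changes it by $O(n^{-3})$ in total variation. Hence, uniformly over configurations with $0\le k\le M$,

$$\|\Pi^+_{\mathbf X}*\phi-\Pi^-_{\mathbf X}*\phi(\cdot-\tilde\mu)\|_1\lesssim n^{-3}. \tag{10}$$

**Step 3: the priors.** Take the priors

$$Z_\pm^{-1}\exp\Big(\Lambda\int g\,dP_Q\Big)\Pi^\pm(dg,dF),$$

where $Z_\pm\ge1$ are normalizing constants. The exponential cancels the one in the Poisson likelihood.

Let $\mu_{\mathbf X}=(\mu(X_i))_{i\le k}$. With respect to $\sum_k(\Lambda^k/k!)\,dP_Q^k\,dy$, the two mixtures have densities $f_\pm/Z_\pm$, where

$$f_+=\Pi^+_{\mathbf X}*\phi(y),\qquad f_-=\Pi^-_{\mathbf X}*\phi(y-\mu_{\mathbf X}).$$

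Since $Z_\pm\ge1$, normalization multiplies $\mathsf H$ by at most two. It is enough to bound $\mathsf H^2(f_+,f_-)$.

The terms with $k>M$ have total mass $O(\Lambda^{M+1})$. For $k\le M$, combine (10) with the convexity of $\mathsf H^2$ and its value for a Gaussian shift. This gives

$$\int(\sqrt{f_+}-\sqrt{f_-})^2dy\lesssim n^{-3}+|\mu_{\mathbf X}-\tilde\mu|^2\le n^{-3}+\rho^2\sum_{i=1}^k\bar u_i .$$

Integrating over $\mathbf X$ by Lemma 4 and summing over $k$ proves the claim. ∎

## 8. Proof of Theorem 1(ii)

If $2a\ge1-\kappa$, take $g\equiv1$ and set all other coefficients to zero. The Kullback–Leibler divergence between the samples with $\beta_1=0$ and $\beta_1=\theta_n$ is $O(nv\,n^{-2r(\tau)-2\varepsilon})=o(1)$, which proves the claim.

Now let $2a<1-\kappa$. The functions

$$\psi_k(z)=\prod_{i=1}^d(1-|2z_i/h_0-k_i|)_+,\qquad k\in\mathbb Z^d,$$

sum to one and are supported on cubes $Q_k$ of side $h_0$. The parities of the entries of $k$ split these cubes into $2^d$ classes. Within a class, the cubes have disjoint interiors. Only $O(vh_0^{-d})$ cubes meet the support of $\theta_n$.

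For each of those cubes, draw $(g_k,F_k)$ independently from a prior of Lemma 5, and put $g_k=1$ outside the interior of $Q_k$. Let $g=\prod_kg_k$.

- For the null, use the first prior and the mean $\sum_kF_k$.
- For the alternative, use the second prior and the mean $\sum_kF_k+\theta_n(z)t$.

In both cases the design density is $g/\int g\,dP_0$ and the errors are standard normal. At most $2^d$ terms are active at any $z$. For small $\epsilon_0$, (A1)–(A3) therefore hold, and $3/4\le g\le2$.

First suppose that the design points form a Poisson process with intensity $2ng\,dP_0$. Pass from the null to the alternative one class at a time, switching the prior and adding $\psi_k\theta_nt$ in the cubes of that class.

At each step, condition on the draws in the other classes. The data can then be generated from the independent experiments of Lemma 5 in the cubes of the current class, together with data whose law does not change. One thins the points with known probabilities, discards those outside $[0,1]^d$, and adds a known function to the outcomes.

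These operations do not increase total variation distance, and $\mathsf H^2$ is subadditive over products. The squared total variation distance at each step is thus at most a constant times

$$
nv\rho^2(\log n)^q\bar\rho^{\,\tau/a}+n^{-1}\lesssim(\log n)^q\,n^{1-\kappa-2r-2\varepsilon+\tau(a-r)/a}+n^{-1}=(\log n)^qn^{-2\varepsilon}+n^{-1}. \tag{11}
$$

The equality uses $r(2+\tau/a)=\tau+1-\kappa$. There are $2^d$ steps, so the distance between the two mixtures tends to zero.

With probability tending to one, uniformly in $g$, the process has at least $n$ points. A random subset of $n$ of them is an independent sample from the normalized density. The two mixtures of samples of size $n$ are therefore also at total variation distance $o(1)$. A level $\alpha$ test thus has average power at most $\alpha+o(1)$ under the alternative prior. ∎

## 9. Proofs of Theorem 2 and Corollary 1

### 9.1 Theorem 2, upper bound

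Use (1) with $m=1$, the uniform kernel and $\delta=\delta_0\lambda^a$. This treats $\nu$ as zero, and Section 6 applies with $\tau_0$ in place of $\tau$. Let $U_Q$ be the variable $U$ of Lemma 2 for cell $Q$.

Given the design, the $T_Q$ are independent, with variances $O(I_QU_Q^2)$. The kernel forces $|w(c)|\le\delta$. Under the null, the conditional mean of $T_Q$ is therefore

$$O\{I_QU_Q(h^s+H^s\delta)\}=O(I_QU_Qh^s).$$

With $N$ the number of full cells, take the critical value

$$\frac C{N\lambda}\Big\{h^s\sum_QI_QU_Q+\Big(\sum_QI_QU_Q^2\Big)^{1/2}\Big\}.$$

For large $C$, Chebyshev's inequality gives level $\alpha$ for every design.

Given an allocation with at least half of the cells full, Lemma 2 shows that the critical value has mean $O\{h^s+(nv\lambda^{\tau_0})^{-1/2}\}$. Markov's inequality and the moment bounds of Section 6 then give power $1-\alpha$ at a large multiple of $\rho_{\tau_0}(n,v)$.

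### 9.2 Theorem 2, lower bound

The case $2a\ge1-\kappa$ follows from Theorem 1. Otherwise, use the notation of Sections 7 and 8 with $r=r(\tau_0)$. Take the alternative with $g\equiv1$, standard normal errors, $\beta_1=\theta_n$ a plateau of height $\rho$ over $R$, and all other coefficients zero.

Repeat the construction of Lemma 4 with every $\gamma_j$ replaced by one. In place of Lemma 3, use Cramer's rule: $\|A^+\|=\|L(A)^{-1}\|\lesssim\prod_j\delta_j^{-1}$ wherever $\Phi\ne0$.

Step 3 now shows that $\Gamma_k(\mathbf X;\cdot)\in n^{-\eta/2}\mathcal F$ for every configuration $\mathbf X$. In (9), $\tau$ is replaced by $\min_{1\le j\le p}\{j+a(p-j)\}=\tau_0$.

For large fixed $M$, with probability tending to one no cube $Q_k$ holds more than $M$ points. On this event, sum the functions $\Gamma$ over the cubes that meet the support of $\theta_n$, evaluating each at the points observed in its cube. The sum is a mean function $F$ that satisfies (A2) and has $\beta_1\equiv0$. It depends on the design, which is permitted because the level holds for every design.

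Since the $\psi_k$ sum to one, $\sum_i\{\theta_n(z_i)t_i-F(X_i)\}^2$ is at most $\rho^2$ times the sum of the weights $u_i$ over all cubes. Its expectation on this event is at most a constant times

$$\rho^2\,vh_0^{-d}\sum_{j=1}^M(nh_0^d)^j(\log n)^q\bar\rho^{\,\tau_0/a},$$

which tends to zero as in (11).

Given the design, the outcome distributions under $F$ and under the alternative are thus at total variation distance $o_P(1)$. The power is at most $\alpha+o(1)$.

Finally, when $2a<1-\kappa$, $r(\tau)$ is strictly decreasing in $\tau$. By (2), $\tau<\tau_0$ exactly when $\nu>0$ or $ap>2$. ∎

### 9.3 Corollary 1

Split the sample into $\lceil C\log n\rceil$ parts of equal size, discarding any remainder. In each part, apply Theorem 1(i) with $\alpha=1/10$ to every covariate and every region with $v\ge1/n$. Select a pair if most parts reject.

There are at most $2pn$ pairs. For large $C$, Hoeffding's inequality and a union bound give (i) and (ii). For $v<1/n$, (ii) is vacuous.

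For (iii), a point with $|\beta_j(z)|\ge2\rho$ lies in a region of volume $v\asymp\rho^{d/s_1}$ on which $|\beta_j|\ge\rho$. This region meets the condition in (ii) when $\rho$ is a large multiple of $(n')^{-r_1}$.

For optimality, take $\kappa=r_1d/s_1\le d/(2s+d)$, for which $r(\tau)=r_1$. A bump of height $n^{-r_1-\varepsilon}$ on a cube of volume $n^{-\kappa}$ has $C^{s_1}$ norm $o(1)$. By Theorem 1(ii), it cannot be distinguished from $\beta_j\equiv0$. ∎
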